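# HOW MANY PRICES ARE NEEDED TO ESTIMATE A VARIANCE-DEPENDENT JUMP INTENSITY?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of the intensity of price jumps as a function of latent spot variance, using $N$ noise-free prices placed optimally in a span $T$. The intensity has Hölder smoothness $s\ge2$. Log-variance is recurrent, with occupation times of order $T^\beta$, so that $\beta=1$ in the stationary case. Under moment conditions and a condition on the jump sizes, sampling times fixed in advance achieve an error of order $T^{-\beta s/(2s+1)}+N^{-\beta s/(2s+1+4\beta)}$. Times chosen sequentially from the prices already recorded achieve $T^{-\beta s/(2s+1)}+N^{-s/(2s+5/2)}$. We prove matching lower bounds over all sequential schemes and over all fixed schemes with gaps of at most one time unit. These hold in a class of models without leverage that includes Ornstein-Uhlenbeck and Brownian log-variance, even when the variance dynamics are known. For $s=2$, the best rate in $N$ under fixed sampling falls from $N^{-2/9}$ in the first model to $N^{-1/7}$ in the second. Under sequential sampling it is $N^{-4/13}$ in both.

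Keywords: Spot variance, stochastic volatility, jump intensity, recurrence, sequential sampling, minimax rates, Fisher information.

## 1 Introduction

Whether prices jump more often when volatility is high matters for option valuation and for the measurement of tail risk. One strand of the literature estimates jump intensities nonparametrically as functions of an observed state (Bandi and Nguyen, 2003, Johannes, 2004, and Mancini and Renò, 2011). Another estimates the dynamics of latent variance from high-frequency prices (Comte et al., 2010, and Kanaya and Kristensen, 2016). Bandi and Renò (2008, 2018) join the two. They measure spot variance from $n$ short bursts of $k$ prices and regress infinitesimal moments on the measurements.

These two-step theories give conditions on the sampling scheme under which measurement error can be ignored. They do not say how many prices are necessary, or where the prices should be taken. We answer both questions, up to constants, for the intensity of price jumps.

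Let $p_t$ be the log-price and $X_t=\log\sigma_t^2$. Our leading example is the system

$$dp_t=\mu_t\,dt+e^{X_t/2}dW^r_t+dJ^r_t,\tag{1}$$

$$dX_t=m(X_t)\,dt+\Lambda(X_t)\,dW^\sigma_t+dJ^\sigma_t,\tag{2}$$

where $J^r$ has intensity $\lambda(X_t)$. The target is $\lambda(x_0)$. As in the treatment of return jumps in Bandi and Renò (2008, Section 6), there is no microstructure noise.

The table gives our results for $s=2$, the smoothness used by Bandi and Renò, in two models without leverage. Every entry is sharp under the assumptions below.

| Log-variance | Scheme | Best rate in $T$ | Prices needed to attain it | Best rate in $N$ |
|---|---|---|---|---|
| Ornstein-Uhlenbeck | fixed | $T^{-2/5}$ | $T^{9/5}$ | $N^{-2/9}$ |
| Ornstein-Uhlenbeck | sequential | $T^{-2/5}$ | $T^{13/10}$ | $N^{-4/13}$ |
| Brownian | fixed | $T^{-1/5}$ | $T^{7/5}$ | $N^{-1/7}$ |
| Brownian | sequential | $T^{-1/5}$ | $T^{13/20}$ | $N^{-4/13}$ |

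For comparison, in the stationary case with bandwidth $T^{-1/5}$, the conditions in Bandi and Renò (2008, Theorems 4 and 6) require the number of bursts alone to grow faster than $T^{17/5}$.

Three features stand out. First, the optimal sequential scheme measures variance precisely only *after* a jump and at a few random control times. Second, its cost is set by a new constraint, which limits how well any scheme can track a latent diffusion with $N$ prices. This constraint produces the fractional exponent. Third, null recurrence raises the cost of fixed sampling polynomially but leaves the order of the sequential cost unchanged.

Several of our tools have precedents. Reading a covariate at event times and at random times is the design of Rathbun et al. (2007) for parametric Poisson intensities. Our use of repeated measurements follows Hausman et al. (1991) and Delaigle et al. (2009). Multistage screening is familiar from adaptive sensing (Haupt et al., 2011), and Javeed and Hooker (2017) choose observation times adaptively for a parametric, observed diffusion. Lemma B.1 is a version of the information recursions of Stam (1959), Bobrovsky and Zakai (1976), and Tichavský et al. (1998). To our knowledge, the tracking inequality and the minimax rates are new.

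We define the problem in Section 2 and discuss recurrence in Section 3. Section 4 constructs the estimator and Section 5 gives the lower bounds. Proofs are in the Appendices.

## 2 Intensities and sampling schemes

Fix $s\ge2$ and $K\ge2$, and put $d=\lceil s\rceil-1$. Let $\mathcal H$ be the set of functions $\lambda:\mathbb R\to[0,K]$ whose first $d$ derivatives are bounded by $K$ and satisfy $|\lambda^{(d)}(x)-\lambda^{(d)}(y)|\le K|x-y|^{s-d}$. Write $p^c=p-J^r$, with $p_0=0$.

**Assumption 1.** *$X$ is adapted and càdlàg, $\mu$ is locally bounded, and the law of $(X,\mu,W^r)$ does not depend on $\lambda\in\mathcal H$. Given these processes, price jumps arrive as a Poisson process with intensity $\lambda(X_t)$. Their sizes $\psi_i$ are i.i.d. and independent of everything else. There is a known bounded continuous function $\varphi$, vanishing on some interval $[-a,a]$ with $a>0$, such that*

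$$|\mathbf E\varphi(\psi_1+\dots+\psi_j+z)-j|\le K|z|^s,\qquad z\in\mathbb R,\quad 1\le j\le\lceil s/2\rceil.\tag{3}$$

**Remark 1. (Jump sizes.)** The function $\varphi$ counts the jumps in a return. For $s=2$ it exists whenever $|\psi_i|$ has a known positive lower bound, and the law of the sizes may be otherwise unknown. For every $s$ it exists when the sizes have a known Gaussian law. Indeed, the densities of the sums in Eq. (3) and their first $d$ derivatives are linearly independent on $\{|y|>1\}$. Their integrals against $\varphi$ can therefore be prescribed, and Taylor's formula gives Eq. (3) for a suitable $K$.

A *sequential scheme* records prices at times $0=t_0<t_1<\dots<t_n\le T$, with $n\le N$. The next time, or the decision to stop, depends on the prices recorded so far and on independent randomization. Unrecorded prices cannot be consulted.

A *fixed scheme* draws all its times in advance and has gaps $t_{i+1}-t_i\le1$. The burst designs of Bandi and Renò are fixed schemes.

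Fix $\alpha\in(0,1/2)$. Let $r_{\rm seq}(T,N)$ be the infimum of the numbers $r$ for which some sequential scheme and some estimator satisfy

$$\sup_{\lambda\in\mathcal H}P_\lambda\big(|\widehat\lambda-\lambda(x_0)|>r\big)\le\alpha.$$

Define $r_{\rm fix}(T,N)$ in the same way for fixed schemes. Constants $c$ and $C$ may depend on $\alpha$ and on the model, but never on $T$, $N$, or $\lambda$.

## 3 Recurrence

The upper bounds use Eq. (2) only through the following conditions. Let $\beta\in(0,1]$ and $\omega(t)=(1+t)^{\beta-1}$.

**Assumption 2.** *For all $t\ge0$:*

*(a) $P(X_t\in dy)\le K\omega(t)\,dy$.*

*(b) For $0\le u\le t+1$,*
$$\mathbf E\big[|X_u-X_t|^{2d};X_t\in dy\big]\le K\omega(t)e^{K|y|}|u-t|^{d}\,dy.$$

*(c) For $u,u'\ge0$ within distance one of $t$,*
$$\mathbf E\big[|p^c_{u'}-p^c_u|^{s+2};X_t\in dy\big]\le K\omega(t)e^{K|y|}|u'-u|^{(s+2)/2}\,dy.$$

*In addition:*

*(d) For each $\eta>0$ there is $c>0$ such that, for all large $T$ and every interval $I$ in a fixed neighborhood of $x_0$,*
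$$P\Big(\int_0^T\mathbf 1_I(X_t)\,dt\ge c|I|T^\beta\Big)\ge1-\eta.$$

Here $T^\beta$ is the divergence rate of local time, called $v(T)$ by Bandi and Renò. Together with (a), conditions (b) and (c) imply the corresponding bounds for all lower moments.

**Remark 2. (Examples.)** Let $dX_t=-\kappa X_tdt+\Lambda dW^\sigma_t$, with $\Lambda>0$ constant, $\mu$ bounded, and any constant leverage. Assumption 2 holds with $\beta=1$ if $\kappa>0$ and $X$ is stationary. It holds with $\beta=1/2$ if $\kappa=0$ and $X_0$ is nondegenerate Gaussian.

To see this, condition on $X_t=y$. An increment of $X$ over a time $\tau$ is then Gaussian, with variance at most $C\tau$ and mean at most $C(1+|y|)(\tau\wedge1)$ in absolute value. This gives (b). It also gives (c), once Itô's formula is used to write $\int e^{X/2}dW^\sigma$ as a functional of the path. Part (d) follows from Brownian scaling when $\kappa=0$. When $\kappa>0$, apply the ergodic theorem to the minimum, near $x_0$, of the local time accumulated in each unit period.

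For $s=2$ and $\kappa>0$, one may add independent Gaussian jumps to $X$ at a constant rate. The same calculations apply after conditioning on these jumps.

## 4 The estimator

A *reading of size $k$* at time $t$ uses $k$ consecutive returns $r_1,\dots,r_k$, each over a very short time $\delta$, to compute

$$\widehat X=\log\Big(\frac1{k\delta}\sum_{j=1}^kr_j^2\Big)-\mathbf E\log(\chi_k^2/k).$$

Readings assigned to the same time are taken one after another.

Let $h$ be a small bandwidth, $A$ a large constant, and $\varepsilon$ a small constant. Choose a power $T_*=4^{L_0}$, a power $w=2^{-L}$, and a negative power $\Delta$ of 4, each within a factor of 4 of its target:

$$T_*\asymp h^{-(2s+1)/\beta},\qquad w\asymp h^{1/2},\qquad\Delta\asymp\varepsilon^2h^2.$$

The sequential scheme has three layers, which run together in calendar time.

*Tracking.* For $-L_0\le\ell\le L$, divide $[0,T_*)$ into level-$\ell$ blocks of length $4^{-\ell}$. Test the top block and every block whose parent has been accepted. The test takes a reading of size $k_\ell=\max(1,4^\ell)$ at the block's left endpoint. It accepts the block if

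$$|\widehat X-x_0|\le R_\ell:=A(L-\ell+1)2^{-\ell}.$$

*Monitoring.* Divide the accepted level-$L$ blocks into cells of length $\Delta$. Let $\mathcal C$ be the set of these cells. Record the return $r_c$ over each $c\in\mathcal C$.

*Measurement.* Independently, make each cell a control with probability $\Delta$, and let $\xi_c$ be the corresponding indicator. In a control cell, take $d$ readings $\widehat X_{c,1},\dots,\widehat X_{c,d}$ at one uniformly distributed time. If $\xi_c=1$ or $|r_c|\ge a$, take a reading $\widetilde X_c$ at the cell's right endpoint. All these readings have size $1/\Delta$.

The fixed scheme omits tracking. It monitors every cell in $[0,T_*)$ and always takes the right-endpoint reading.

Put $\widetilde U_c=(\widetilde X_c-x_0)/h$ and $\widehat U_{c,i}=(\widehat X_{c,i}-x_0)/h$. With $\mathbf P(z)=(1,z,\dots,z^d)^\top$, define

$$Z_c=\mathbf 1_{\{|\widetilde U_c|\le1\}}\mathbf P(\widetilde U_c),\qquad\widehat{\mathbf P}_c=\Big(\prod_{i\le j}\widehat U_{c,i}\Big)_{j=0,\dots,d},$$

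$$\widehat M=\sum_{c\in\mathcal C}\xi_cZ_c\widehat{\mathbf P}_c^\top,\qquad\widehat B=\sum_{c\in\mathcal C}Z_c\,\varphi(r_c).$$

Both sums involve only readings that are actually taken. The estimator $\widehat\lambda$ is the first coordinate of $\widehat M^{-1}\widehat B$. Set it to zero if $\widehat M$ is singular or the $N$ prices run out.

**Intuition.** Log-variance moves by $h$ in time $h^2$. A jump must therefore be noticed within time $h^2$ if a later reading is to locate the state in which it occurred. Monitoring at this pace while $X$ is within $w$ of $x_0$ costs $wh^{-2}$ prices per unit of local time. Knowing when $X$ is within $w$ of $x_0$ costs $w^{-3}$. The two costs balance at $w=h^{1/2}$, where each is $h^{-3/2}$.

**Theorem 1 (Attainable rates.)** *Under Assumptions 1 and 2, for all $T,N\ge1$,*

$$r_{\rm seq}(T,N)\le C\Big(T^{-\frac{\beta s}{2s+1}}+N^{-\frac{s}{2s+5/2}}\Big),\tag{4}$$

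$$r_{\rm fix}(T,N)\le C\Big(T^{-\frac{\beta s}{2s+1}}+N^{-\frac{\beta s}{2s+1+4\beta}}\Big).\tag{5}$$

**Proof.** *See Appendix A.*

**Remark 3.** The procedure does not estimate the drift, diffusion, leverage, or jumps of variance. These affect only the tuning. The control cells correct for the movement of variance between a price jump and the reading that follows it.

## 5 Lower bounds

We now show that the rates cannot be improved, even in simple models in which $\lambda$ is the only unknown.

**Assumption 3.** *$\mu=0$ and $dX_t=m(X_t)dt+\Lambda dW_t^\sigma$, where $\Lambda>0$ is constant. The initial value $X_0$ is nondegenerate Gaussian, and $X_0$, $W^\sigma$, and $W^r$ are independent. The function $m$ is smooth. Both $m'$ and $Q''$ are bounded, where $Q=m^2/(2\Lambda^2)+m'/2$. Assumption 2(b) also holds with $d$ replaced by 2.*

The two Gaussian models of Remark 2 satisfy this assumption when leverage and $\mu$ are zero. The main step is a limit on how well any scheme can anticipate the location of variance.

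**Theorem 2 (The tracking inequality.)** *Let Assumptions 1 and 3 hold with $\lambda\equiv1$, and consider any sequential scheme with at most $N$ prices. Let $q_t\in[0,1]$ be weights that vanish after $t_n$. Suppose that on each $(t_i,t_{i+1}]$ they are determined by the scheme's information at $t_i$, and that $\int q_tdt\le D$. Then, for every interval $I$,*

$$\mathbf E\int q_t\mathbf 1_I(X_t)\,dt\le C|I|\big(D+D^{3/4}N^{1/4}\big).$$

**Proof.** *See Appendix B.*

The bound does not involve the span. Waiting for a favorable moment is of limited use, because recognizing one costs prices.

**Theorem 3 (Optimality.)** *Under Assumptions 1, 2, and 3, for all $T,N\ge1$,*

$$r_{\rm seq}(T,N)\ge c\Big(T^{-\frac{\beta s}{2s+1}}+N^{-\frac{s}{2s+5/2}}\Big),\qquad r_{\rm fix}(T,N)\ge c\Big(T^{-\frac{\beta s}{2s+1}}+N^{-\frac{\beta s}{2s+1+4\beta}}\Big).$$

**Proof.** *See Appendix B.*

**Remark 4. (The sampling conditions.)** Let $h=T^{-\beta/(2s+1)}$. Under the assumptions of Theorem 3, the familiar error rate $(h\,v(T))^{-1/2}$ is attainable by a fixed scheme if and only if $N\gtrsim Th^{-4}$. It is attainable by a sequential scheme if and only if $N\gtrsim v(T)h^{-3/2}$.

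**Remark 5. (The variance drift costs more.)** Jump intensities and drifts share one rate in the theory of Bandi and Renò. They differ once prices are counted. Under Assumption 3, replace $X$ by $X+\Phi(X)$, with $\Phi$ as in Eq. (10) below. By Itô's formula, the drift at $x_0$ moves by a multiple of $h^s$, and the changes in drift and diffusion have bounded Hölder norms of order $s$.

Given the path of $X$, the log-variance of each continuous return changes by at most $Ch^{s+2}$. The Kullback-Leibler divergence is therefore at most $CNh^{2s+4}$ for every sequential scheme. When $m$ and $\Lambda$ are both unknown, no scheme estimates $m(x_0)$ faster than $N^{-s/(2s+4)}$. For $s=2$ this is $N^{-1/4}$, against $N^{-4/13}$ for the jump intensity.

## 6 Conclusions

We have found the order of the number of noise-free prices needed to estimate a variance-dependent jump intensity. For error $h^s$, fixed sampling needs $h^{-(2s+1)/\beta-4}$ prices and sequential sampling needs $h^{-2s-5/2}$.

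The upper bounds allow leverage and, for $s=2$, jumps in variance. The lower bounds show that no better rates hold throughout this class. They do not assert optimality in each individual model with leverage. Microstructure noise, common jumps in price and variance, and adaptation to unknown $s$ and $\beta$ are not covered.

## A Appendix A: The upper bounds

**Proof of Theorem 1.** We may assume that $h$ is small, since otherwise the estimator zero satisfies the bounds with a larger $C$. Put $v=T_*^\beta$ and $n_*=hv\asymp h^{-2s}$.

We first work with *ideal readings* $X_t+e$. Their errors are mutually independent, independent of the model, and distributed as centered $\log(\chi^2_k/k)$. Generate them in advance for every potential reading, whether or not it is taken. We have $\mathbf E|e|^j\le C_jk^{-j/2}$ and, for large $k$, $\mathbf E\exp(2K|e|)\le C$.

Consider the event $E=\{|X_t+e-x_0|\le R\}$. Given $e$, it confines $X_t$ to an interval of length $2R$. Assumption 2(a) gives

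$$P(E)\le2KR\,\omega(t),\qquad\mathbf E[|e|^j;E]\le CR\,\omega(t)k^{-j/2}.\tag{6}$$

If $R\le1$ and $k$ is large, parts (b) and (c) give, for the times allowed there,

$$\begin{aligned}\mathbf E[|X_u-X_t|^j;E]&\le CR\,\omega(t)|u-t|^{j/2},&&j\le2d,\\ \mathbf E[|p^c_{u'}-p^c_u|^j;E]&\le CR\,\omega(t)|u'-u|^{j/2},&&j\le s+2.\end{aligned}\tag{7}$$

*Step 1: The number of prices.* Since $\omega$ is nonincreasing, Eq. (6) shows that the expected number of accepted level-$\ell$ blocks is at most $1+CR_\ell4^\ell v$. Each triggers at most four tests. The expected cost of tracking is thus at most

$$C\sum_{\ell=-L_0}^Lk_\ell\big(1+(L-\ell+1)2^\ell v\big)\le C8^Lv=Cw^{-3}v.$$

Take a cell in a level-$L$ block that starts at $t$. It is monitored with probability at most $Cw\omega(t)$. The probability that it is monitored and is a control, contains a jump, or has a continuous return of size at least $a$ is at most $C\Delta w\omega(t)$. For the last possibility we use Eq. (7) with $j=2$.

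The readings in one cell cost at most $C/\Delta$. Summing over cells, monitoring and measurement cost at most $Cwv/\Delta$ in expectation. The expected total is at most

$$Cvh^{-3/2}\le Ch^{-2s-5/2}.$$

The fixed scheme costs at most $CT_*\Delta^{-2}\le Ch^{-(2s+1)/\beta-4}$.

*Step 2: The matrix $\widehat M$.* In this step the constants do not depend on $A\ge2$ or $\varepsilon\le1$. Choose disjoint closed intervals $I_0,\dots,I_d\subset[-1,1]$ of positive length, and let $I_i'$ be the middle half of $I_i$. Write $U_u=(X_u-x_0)/h$. By Assumption 2(d), there is $c_0>0$ such that, with probability at least $1-\alpha/10$, the process $U$ spends time at least $c_0n_*$ in each $I_i'$.

Suppose $U_u\in I_i'$. Let $t$ be the left endpoint of the level-$\ell$ block containing $u$. That block can fail its test only if $|X_t-X_u|+|e|>R_\ell/2$. By Assumption 2(a)-(b), applied at time $u$, and Chebyshev's inequality,

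$$P(U_u\in I_i',\ u\text{ is not monitored})\le Ch\omega(u)\sum_\ell\frac{4^{-\ell}}{R_\ell^2}\le\frac{Ch\omega(u)}{A^2}.$$

In the same way, if $c$ is the cell containing $u$,

$$P(U_u\in I_i',\ \widetilde U_c\notin I_i)\le Ch\omega(u)\Delta/h^2\le C\varepsilon^2h\omega(u).$$

Integrate over $u$ and use Markov's inequality. For large $A$ and small $\varepsilon$, with probability at least $1-\alpha/5$, each $I_i$ contains $\widetilde U_c$ for at least $c_0n_*/(2\Delta)$ monitored cells. Controls are selected independently and $n_*\to\infty$. Outside a further event of vanishing probability, at least $c_0n_*/4$ of these cells are controls, for every $i$.

By Lagrange interpolation, a polynomial of degree at most $d$ whose coefficient vector has norm one is bounded away from zero on at least one whole interval $I_i$, with a bound independent of the polynomial. Hence the smallest eigenvalue of $M_1=\sum_{c\in\mathcal C}\xi_cZ_cZ_c^\top$ is at least $2c_1n_*$, where $c_1>0$ does not depend on $A$ or $\varepsilon$.

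Put $D_{c,i}=\widehat U_{c,i}-\widetilde U_c$. On $\{|\widetilde U_c|\le1\}$,

$$|\widehat{\mathbf P}_c-\mathbf P(\widetilde U_c)|\le C\sum_i\big(|D_{c,i}|+|D_{c,i}|^d\big).$$

Eqs. (6) and (7), with $R=h$ and $k=1/\Delta$, now give $\mathbf E\|\widehat M-M_1\|\le C\varepsilon n_*$. After decreasing $\varepsilon$, we obtain for small $h$

$$P\big(\|\widehat M^{-1}\|\le(c_1n_*)^{-1}\big)\ge1-\alpha/4.\tag{8}$$

*Step 3: The estimating equation.* Let $\theta_j=h^j\lambda^{(j)}(x_0)/j!$ for $0\le j\le d$. Then

$$\widehat B-\widehat M\theta=\sum_{c\in\mathcal C}Z_cY_c,\qquad Y_c=\varphi(r_c)-\xi_c\widehat{\mathbf P}_c^\top\theta.$$

Let $\mathcal A$ be generated by $X$, $p^c$, the tracking errors, and the right-endpoint errors. The set $\mathcal C$ and the vectors $Z_c$ are $\mathcal A$-measurable. Given $\mathcal A$, the $Y_c$ are independent.

Write $z_c$ for the continuous return over $c$. More than $\lceil s/2\rceil$ jumps occur in a cell with probability $O(\Delta^{1+s/2})$, and this event contributes the same order to the mean jump count. Also, $|\varphi(z_c)|\le C|z_c|^{s+2}$. Thus Eq. (3) gives

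$$\mathbf E[\varphi(r_c)\mid\mathcal A]=\int_c\lambda(X_u)du+O\big(|z_c|^{s+2}+\Delta|z_c|^s+\Delta^{1+s/2}\big).$$

The control errors are independent and centered, so

$$\mathbf E[\xi_c\widehat{\mathbf P}_c^\top\theta\mid\mathcal A]=\int_c\mathbf P(U_u)^\top\theta\,du=\int_c\lambda(X_u)du+O\Big(\int_c|X_u-x_0|^sdu\Big).$$

Moreover,

$$\mathbf E[Y_c^2\mid\mathcal A]\le C\Big(\Delta+|z_c|^2+\int_c|X_u-x_0|^{2d}du\Big).$$

Let $t$ be the right endpoint of $c$, and let $e$ be the error of the reading there. If $Z_c\ne0$, then $|X_u-x_0|\le|X_u-X_t|+|e|+h$. Since $s\le2d$, we may apply Eqs. (6) and (7) and sum over cells to get

$$\mathbf E\sum_c|Z_c|\,\big|\mathbf E[Y_c\mid\mathcal A]\big|\le Cn_*h^s,\qquad\mathbf E\sum_c|Z_c|^2\,\mathbf E[Y_c^2\mid\mathcal A]\le Cn_*.$$

Consequently,

$$\mathbf E|\widehat B-\widehat M\theta|\le C(n_*h^s+n_*^{1/2})\le Cn_*h^s.\tag{9}$$

For the sequential scheme, take

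$$h=C_1\max\{T^{-\beta/(2s+1)},N^{-1/(2s+5/2)}\}.$$

For the fixed scheme, replace the second entry by $N^{-\beta/(2s+1+4\beta)}$. If $C_1$ is large, then $T_*+1\le T$. By Step 1 and Markov's inequality, the budget is then exceeded with probability at most $\alpha/4$. Eqs. (8) and (9) show that, with probability at least $1-3\alpha/4$, the budget holds, $\widehat M$ is invertible, and $|\widehat\lambda-\lambda(x_0)|<Ch^s$.

*Step 4: Actual readings.* Hold $T$, $N$, and $h$ fixed and let $\delta\to0$. Given the randomization, there are finitely many potential readings. Assign them disjoint time slots. With probability tending to one, the slots fit in the required order and contain no price jump. By right-continuity of $X$, each return in a reading at $t$, divided by $\sqrt\delta$, equals $e^{X_t/2}$ times a standardized Brownian increment plus $o_P(1)$.

Standardized increments over disjoint shrinking intervals converge stably to independent normal variables that are independent of the underlying processes. This holds with or without leverage. The readings and cell returns therefore converge jointly in law to their ideal versions.

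The success event in Step 3 is almost surely preserved under small perturbations of these variables. Indeed, ideal readings have no atoms, $\varphi$ is continuous, and a small perturbation cannot create a new trigger $|r_c|\ge a$. The actual failure probability thus has limit superior at most $3\alpha/4$.

This conclusion is uniform over $\mathcal H$. Construct all the jump processes by thinning one Poisson measure. Any sequence in $\mathcal H$ has a locally uniformly convergent subsequence, along which the jump processes agree with their limit on $[0,T]$ with probability tending to one. The preceding argument applies along that subsequence. A single sufficiently small $\delta$ therefore gives Eqs. (4) and (5). ■

## B Appendix B: The lower bounds

We start with three lemmas. For a density $\pi$, write $\mathcal I(\pi)=\int\pi'^2/\pi$. Note that $\|\pi\|_\infty\le\int|\pi'|\le\mathcal I(\pi)^{1/2}$. Put $\gamma=\Lambda^2/2$ and

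$$F(J,\tau)=\frac{J}{1+\gamma\tau J}.$$

**Lemma B.1.** *Let $X$ follow the equation in Assumption 3, starting from a density $\pi$ with $\mathcal I(\pi)=J<\infty$. Given $X$, let $r\sim\mathbf N(0,\int_0^\tau e^{X_t}dt)$. Then the conditional density of $X_\tau$ given $r$ has expected Fisher information at most $F(J,\tau)+C$. The same bound holds for the unconditional density. The constant depends only on $\Lambda$ and $\|m'\|_\infty$.*

**Proof.** Take a Lipschitz function $H:[0,\tau]\to[0,1]$ with $H(\tau)=1$, and set $X^z=X+zH$. The law of $(X^z,r)$ has three components:

- the initial density $\pi(\cdot-zH(0))$;
- the drift $m(X^z-zH)+zH'$;
- the conditional return variance $\int e^{X^z-zH}dt$, whose logarithm has $z$-derivative bounded by one.

By Girsanov's theorem, this family is differentiable in quadratic mean at $z=0$. Its three scores are orthogonal, so its information is at most

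$$H(0)^2J+\Lambda^{-2}\,\mathbf E\int_0^\tau\big(H'-m'(X_t)H\big)^2dt+\tfrac12.$$

Information cannot increase when we pass to $(X_\tau+z,r)$, or further to $X_\tau+z$. The informations in these two location families are the quantities in the lemma.

For $\tau\le1$, let $H$ be linear with $H(0)=\vartheta$. The bound is at most $\vartheta^2J+(1-\vartheta)^2/(\gamma\tau)+C$. Its minimum over $\vartheta\in[0,1]$ is $F(J,\tau)+C$. For $\tau>1$, the choice $H(t)=(t-\tau+1)_+$ gives the bound $C$. ■

Fix a smooth $\Psi$ supported in $(-1,1)$, with $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=1$. For $h\le1$ and a small constant $\zeta>0$, put

$$\Phi(y)=\zeta h^{s+2}\Psi\Big(\frac{y-x_0}h\Big),\qquad I=[x_0-h,x_0+h].\tag{10}$$

We compare $\lambda_0=1$ with $\lambda_1=1+g$, where either $g=\gamma\Phi''+m\Phi'$ or $g=\Phi''$. In both cases, for small $\zeta$, we have $\lambda_1\in\mathcal H$, $|g|\le1/2$, and $|g|\le C\zeta h^s\mathbf 1_I$. Also $g(x_0)\ge c\zeta h^s$. Let $P_0$ and $P_1$ be the corresponding laws of the data.

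**Lemma B.2.** *Let $g=\gamma\Phi''+m\Phi'$. For any sequential scheme, put $\tau_i=t_{i+1}-t_i$ and $q_t=\min(1,h^2/\tau_i)$ on $(t_i,t_{i+1}]$. Under Assumptions 1 and 3,*

$$\mathrm{KL}(P_0\|P_1)\le C\zeta^2h^{2s}\,\mathbf E_0\int_0^{t_n}q_t\mathbf 1_I(X_t)\,dt.$$

**Proof.** After sampling ends, reveal the paths of $X$ and $p^c$, the randomization, and the number and sizes of the jumps in each sampling interval. This can only increase the divergence. Given the paths and the earlier data, the next count is Poisson. Its mean is $\tau_i$ under $P_0$ and $\tau_i+G_i$ under $P_1$, where $G_i=\int_{t_i}^{t_{i+1}}g(X_t)dt$. The chain rule gives

$$\mathrm{KL}(P_0\|P_1)\le2\,\mathbf E_0\sum_iG_i^2/\tau_i.$$

In the rest of the proof, integrals are over $(t_i,t_{i+1}]$. If $\tau_i\le h^2$, the Cauchy-Schwarz inequality gives $G_i^2/\tau_i\le C\zeta^2h^{2s}\int\mathbf 1_I(X_t)dt$.

If $\tau_i>h^2$, let $\chi$ vanish at both endpoints and equal one except on two linear ramps of length $h^2/2$. This function is known at time $t_i$. Since $g$ is the generator of $X$ applied to $\Phi$, Itô's formula yields

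$$G_i=\int(1-\chi)g(X_t)\,dt-\int\chi'\Phi(X_t)\,dt-\Lambda\int\chi\Phi'(X_t)\,dW_t^\sigma.$$

We have $\int(1-\chi)^2\le h^2$ and $\int\chi'^2=4h^{-2}$. Apply Cauchy-Schwarz to the first two terms and the Itô isometry to the third. Conditionally on the full past at $t_i$, each has second moment at most $C\zeta^2h^{2s+2}$ times the expectation of $\int\mathbf 1_I(X_t)dt$. Divide by $\tau_i$, which is known at $t_i$, and sum over $i$. ■

**Lemma B.3.** *Given at most $N$ points in $[0,N]$, there is a measurable function $b:[0,N]\to(0,1]$ such that $(u-b(u),u+b(u))$ contains at most $3/b(u)$ points and $\int_0^Nb(u)^{-2}du\le25N$.*

**Proof.** Call a half-open dyadic interval $S$ of length at most one *heavy* if it contains more than $1/|S|$ points. Every heavy interval contains a minimal heavy interval, and the minimal ones are disjoint. The reciprocal lengths of an interval $S$ and its ancestors sum to at most $2/|S|$. Hence $\sum_{S\text{ heavy}}1/|S|\le2N$.

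Let $b(u)\le1$ be the largest dyadic length for which neither the interval containing $u$ nor its two neighbors is heavy. The first claim follows. If $b(u)<1$, then $u$ lies in the threefold enlargement of a heavy interval of length $2b(u)$. Therefore

$$\int_{\{b<1\}}b^{-2}\le\sum_{S\text{ heavy}}3|S|\cdot\frac4{|S|^2}\le24N.\qquad■$$

**Proof of Theorem 2.** Let $\mathcal G_i$ be generated by the randomization and by the first $i$ increments of $p^c$ and of $J^r$. Let $J_i$ be the Fisher information of the density of $X_{t_i}$ given $\mathcal G_i$. Then $J_0<\infty$. If the scheme stops early, add intervals of length zero.

Since $\lambda$ is constant, the jumps carry no information about $X$. The gap $\tau_i$ is $\mathcal G_i$-measurable. The strong Markov property and Lemma B.1 give

$$\mathbf E[J_{i+1}\mid\mathcal G_i]\le F(J_i,\tau_i)+C.$$

In particular, every $J_i$ is integrable. Because $\partial_\tau F=-\gamma F^2$, the following sum telescopes:

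$$\gamma\,\mathbf E\sum_{i<N}\int_0^{\tau_i}F(J_i,u)^2du=\mathbf E\sum_{i<N}\big(J_i-F(J_i,\tau_i)\big)\le J_0+CN.\tag{11}$$

Write $F_t=F(J_i,t-t_i)$ on $(t_i,t_{i+1}]$. By Lemma B.1, the density of $X_t$ given $\mathcal G_i$ is bounded by $(F_t+C)^{1/2}$. Since $0\le q_t\le1$, Hölder's inequality gives

$$\mathbf E\int q_t\mathbf 1_I(X_t)dt\le|I|\,\mathbf E\int q_t(F_t+C)^{1/2}dt\le C|I|\Big[D+D^{3/4}\Big(\mathbf E\int_0^{t_n}F_t^2dt\Big)^{1/4}\Big].$$

Eq. (11) completes the proof. ■

**Proof of Theorem 3.** We use the two-point method (Tsybakov, 2009, Chapter 2). If either Kullback-Leibler divergence between $P_0$ and $P_1$ is at most $\eta$, then any estimator errs by at least $g(x_0)/2$, under one of the two laws, with probability at least $(1-\sqrt{\eta/2})/2$. This exceeds $\alpha$ for small $\eta$. Thus a divergence bound $C\zeta^2$ at bandwidth $h$ proves a lower bound $ch^s$.

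*The span.* Lemma B.2 and Assumption 2(a) bound the divergence by $C\zeta^2h^{2s+1}T^\beta$. Take $h=T^{-\beta/(2s+1)}$. This gives the first term for both types of scheme.

*Sequential schemes.* The weights in Lemma B.2 satisfy $\int q_tdt=\sum_i\min(\tau_i,h^2)\le Nh^2$. By Theorem 2,

$$\mathrm{KL}(P_0\|P_1)\le C\zeta^2h^{2s+1}\big(Nh^2+Nh^{3/2}\big)\le C\zeta^2Nh^{2s+5/2}.$$

Take $h=N^{-1/(2s+5/2)}$.

*Fixed schemes.* Condition on the sampling times, and note that $t_n\le N$. Now take $g=\Phi''$. Let $\mathcal D$ consist of the continuous returns over the sampling intervals and all jump times in $[0,t_n]$. The recorded prices are a function of $\mathcal D$ and the independent jump sizes.

The continuous returns have the same law under both hypotheses. Given these returns and the earlier jumps, the jump intensity at time $u$ is one under $P_0$. Under $P_1$ it is one plus the conditional mean of $g(X_u)$. The point-process likelihood formula (Brémaud, 1981, Chapter VI), the inequality $y\log y-y+1\le(y-1)^2$, and Jensen's inequality give

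$$\mathrm{KL}(P_1\|P_0)\le\int_0^{t_n}V(u)\,du,\qquad V(u)=\mathbf E_1\big[\mathbf E_1[g(X_u)\mid\mathcal D]^2\big].\tag{12}$$

Assumption 2(a) gives $V(u)\le C\zeta^2h^{2s+1}\omega(u)$. For $u\ge1$ we improve this bound by integrating by parts twice.

Let $b=b(u)$ be as in Lemma B.3, and put $H(t)=(1-|t-u|/b)_+$. Let $e^{\ell(z)}$ be the likelihood ratio of the law of $(X+zH,\mathcal D)$ to that of $(X,\mathcal D)$ under $P_1$, with paths on $[0,N+1]$. For any bounded function $f$ of $\mathcal D$,

$$\mathbf E_1[\Phi(X_u+z)f]=\mathbf E_1[\Phi(X_u)fe^{\ell(z)}].$$

Differentiating twice at zero gives

$$\mathbf E_1[g(X_u)\mid\mathcal D]=\mathbf E_1\big[\Phi(X_u)\big(\ell'(0)^2+\ell''(0)\big)\mid\mathcal D\big].$$

The differentiation is justified by the form of $\ell$ below, since the path, the standardized squared returns, and the jump count have exponential moments near zero. Hence

$$V(u)\le C\zeta^2h^{2s+4}\,\mathbf E_1\big[\ell'(0)^4+\ell''(0)^2;\,X_u\in I\big].\tag{13}$$

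Write $\ell=\ell_1+\ell_2+\ell_3$ for the contributions of the path, the returns, and the jumps.

(i) Since $H$ vanishes at both ends of $[0,N+1]$, the Cameron-Martin, Girsanov, and Itô formulas give

$$\ell_1(z)=\frac{z(2X_u-X_{u-b}-X_{u+b})-z^2}{\Lambda^2b}-\int\big(Q(X_t-zH)-Q(X_t)\big)dt.$$

Thus $|\ell_1''(0)|\le C/b$. On $\{X_u\in I\}$ we have $|Q'(X_t)|\le C(1+|X_t-X_u|)$. The fourth-moment bound in Assumption 3 then yields $\mathbf E_1[\ell_1'(0)^4;X_u\in I]\le Ch\omega(u)b^{-2}$.

(ii) At most $4/b$ sampling intervals meet $(u-b,u+b)$. Given $X$, their continuous returns are independent and Gaussian. The first two $z$-derivatives of each $\log\int e^{X-zH}dt$ are bounded by one. Therefore $\ell_2'(0)$ is a sum of at most $4/b$ conditionally independent centered terms with bounded fourth moments. Likewise, $\ell_2''(0)$ is a sum of at most $4/b$ terms with bounded second moments. It follows that $\mathbf E_1[\ell_2'(0)^4+\ell_2''(0)^2\mid X]\le Cb^{-2}$.

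(iii) If $\mathcal N$ is the jump counting process, then

$$\ell_3(z)=\int\log\frac{\lambda_1(X_t-zH)}{\lambda_1(X_t)}\,d\mathcal N_t-\int\big(\lambda_1(X_t-zH)-\lambda_1(X_t)\big)dt.$$

Since $s\ge2$, both $\lambda_1'$ and $\lambda_1''$ are bounded uniformly in $h$. Also $\lambda_1\ge1/2$. Thus $\mathbf E_1[\ell_3'(0)^4+\ell_3''(0)^2\mid X]\le C$.

Substituting (i)-(iii) into Eq. (13), we find that for $u\ge1$

$$V(u)\le C\zeta^2h^{2s+1}\omega(u)\,\varrho(u),\qquad\varrho(u)=\min\{1,h^4b(u)^{-2}\}.$$

Because $0\le\varrho\le1$ and $\omega$ is nonincreasing, $\int\omega\varrho\le\beta^{-1}(\int\varrho)^\beta$. Lemma B.3 and Eq. (12) now give

$$\mathrm{KL}(P_1\|P_0)\le C\zeta^2h^{2s+1}\big(1+(Nh^4)^\beta\big).$$

This is at most $C\zeta^2$ when $h=N^{-\beta/(2s+1+4\beta)}$. ■
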